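\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Constant Time Sequential Calibration of Binary Classifiers for All Class Weights under Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study the cost of keeping the monotone calibration of a binary classifier exactly optimal while samples arrive. Gokcesu and Gokcesu maintain the optimal threshold for one fixed loss in $O(\log N)$ time per sample. The entire isotonic regression, which gives the optimal threshold for every class weight, is known to be maintainable in $O(\log^2N)$ time per sample. We maintain it in $O(1)$ expected amortized time per sample, for every dataset with $O(\log N)$-bit scores that arrives in random order. This includes i.i.d.\ streams, with no smoothness or margin condition, and allows sample weights that vary by a small power of $N$. If scores can only be compared, the time is $O(\log N)$, which we show is optimal. The output is always exact, and on adversarial orders the earlier bounds are retained in the amortized sense.
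\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
A scoring classifier ranks its inputs, and a calibrator turns the ranking into probabilities or decisions. A standard choice is the nondecreasing mapping with the smallest loss on the observed samples \cite{zadrozny}. When labels keep arriving, this mapping has to be revised after each of them. A new sample can fall anywhere in the ranking and shifts every cumulative sum after it, so the revision is not a local task. The relative cost of the two kinds of error may also be unknown until a decision is due, which makes it useful to serve all costs at once.

\subsection{Literature Review}

\subsubsection{A Single Threshold}
Gokcesu and Gokcesu \cite{source} show that a threshold is optimal under any linear loss. Their main algorithmic theorem updates this threshold by recursive merging in $O(\log N)$ time per sample. They call this optimal because ranking the new score takes as long. On a fixed grid of $N$ positions, the minimum prefix sum under small integer increments can be maintained in $O(\log N/\log\log N)$ time by word packing \cite{xin}; see also \cite{navarro}.

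\subsubsection{The Entire Mapping}
Isotonic regression takes linear time on sorted data \cite{ayer,barlow}, and it is equivalent to the ROC convex hull \cite{fawcett}. Sequential algorithms are given in \cite{anytime} for sorted arrivals, and in \cite{quantized} for $K$ output levels with $O(K\log N)$ time per sample. The closest work to ours is that of Tatti \cite{tatti}, who adapts the structure of Overmars and van Leeuwen \cite{ovl} to maintain the exact ROC hull in $O(\log^2N)$ time per insertion or deletion. We know of no better bound for exact maintenance, even on i.i.d.\ streams. The faster hull of \cite{brodal} does not support the shifts that a new sample causes, and the $O(\log N)$ updates of \cite{xin} concern integer slopes only. With unit weights, the mapping can have $\Theta(N^{2/3})$ levels \cite{rossellini}.

\subsubsection{Borrowed Techniques}
We use the hull merger of \cite{ovl,tatti} and the recursive splitting of Eisner and Severance \cite{eisner}. Recomputing only when a certificate fails is the principle of kinetic data structures \cite{basch}. Our anti-concentration step is of Littlewood--Offord type \cite{erdos}, and random order analysis is classical in geometry \cite{clarkson}.

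\subsection{Contributions}
We show that, under random arrivals, almost no sample needs to be ranked exactly. The resulting algorithm (Theorem~\ref{thm:main}) takes $O(1)$ expected amortized time per sample for the entire mapping, against $O(\log^2N)$ in \cite{tatti} and $O(\log N)$ for one threshold in \cite{source}. It rests on three results.
\begin{itemize}
\item A random subsample of any dataset has few nearly optimal thresholds that are also local minima.
\item A wide merger tree with outdated summaries can then answer exact queries in time that is a small power of $N$, while insertions cost $O(1)$.
\item Each level of the mapping has a certificate that is checked in $O(1)$ time and fails so rarely that these queries cost $o(N)$ in total.
\end{itemize}
The speedup needs random arrivals and access to the bits of the scores. Section~\ref{sec:lower} shows that constant time is impossible if either is dropped.

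\section{One Monotone Transform Serves All Class Weights}

\subsection{Problem Definition}
Samples arrive one at a time, and their number $N$ is not known in advance. Sample $n$ has a score $x_n$, a label $y_n\in\{0,1\}$ and a weight $\beta_n>0$.

\begin{definition}\label{def:problem}
For a class weight $\alpha>0$, the problem is to find a nondecreasing $C(\cdot)$ with values in $[0,1]$ that minimizes
\[
\sum_n \beta_n\big[\alpha y_n(1-C(x_n))+(1-y_n)C(x_n)\big]
\]
over the samples observed so far.
\end{definition}

Up to an additive constant, the linear loss $\sum_n z_nC(x_n)$ of \cite{source} is the case $\alpha=1$, $\beta_n=|z_n|$, $y_n=\mathbf 1[z_n<0]$. The following assumption is used only for the running time.

\begin{assumption}\label{ass:random}
The samples form an arbitrary dataset with weights in $[1,N^{1/2000}]$, and they arrive in uniformly random order.
\end{assumption}

Conditioning on the dataset shows that this covers every i.i.d.\ or exchangeable stream with such weights. As in \cite{source,tatti}, arithmetic on weights takes unit time. For the scores, we consider two models.
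\begin{enumerate}
\item In the \emph{word model}, they are integers of $w=O(\log N)$ bits on a word RAM. Floating point numbers of this length can be treated as such integers.
\item In the \emph{comparison model}, they can only be compared.
\end{enumerate}

\subsection{Optimality of the Isotonic Fit}
We order samples by the \emph{key} $(x,1-y,\text{tag})$, where distinct tags break the remaining ties.

\begin{definition}
A \emph{run} of a sample set is a sequence of its samples that are consecutive in key order. Number them $1,\ldots,r$. The \emph{cut} $k\in\{0,\ldots,r\}$ is the position after the first $k$, and
\[
W_k=\sum_{i\le k}\beta_i,\quad Y_k=\sum_{i\le k}\beta_iy_i,\quad H_t(k)=Y_k-tW_k .
\]
The run has \emph{weight} $W_r$ and \emph{mean} $Y_r/W_r$. The \emph{height} $h_k$ is $H_t(k)$ with $t$ equal to the mean. The run is \emph{pooled} if all its heights are nonnegative. A \emph{valley} is a cut with $y_k=0$ and $y_{k+1}=1$.
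\end{definition}

The next lemma is classical, and it also holds for fractional labels.

\begin{lemma}[\cite{ayer,barlow}]\label{lem:pav}
Every run has a unique partition into pooled runs with strictly increasing means. The parts correspond to the edges of the lower convex hull of the points $(W_k,Y_k)$. The partition is reached from any partition into pooled runs by repeatedly merging two neighbors whose means do not increase. Mapping each sample to the mean of its part gives the isotonic regression.
\end{lemma}

We call this partition the \emph{fit}, and its parts \emph{blocks}.

\begin{lemma}\label{lem:threshold}
Every boundary between two blocks is a valley. For each $\alpha$, mapping the blocks with mean below $t=1/(1+\alpha)$ to $0$ and the others to $1$ solves Definition~\ref{def:problem}.
\end{lemma}
\begin{proof}
The last label of a block is at most its mean, and the first label of the next block is at least a larger mean. So these labels are $0$ and $1$. In particular, no boundary separates equal scores, since ones precede zeros among them.

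On the samples, a monotone mapping is a convex combination of thresholds, and the loss is affine. The threshold at cut $k$ has loss $(1+\alpha)H_t(k)$ plus a constant. The leftmost minimizer of $H_t$ is the hull vertex that follows the edges of slope below $t$.
\end{proof}

It therefore suffices to maintain the fit. We will also need the following observation.

\begin{lemma}\label{lem:descent}
Let $t\in[0,1]$. From any cut of a run, we can reach a valley or an end of the run without increasing $H_t$, while passing samples of only one label.
\end{lemma}
\begin{proof}
If the next label is $0$, move right over zeros. If it is $1$, move left over ones.
\end{proof}

\subsection{Phases}
For $M=2,4,8,\ldots$, phase $M$ serves the arrivals $M/2<n\le M$. It starts from scratch and tags the first $M$ arrivals with a random permutation of $\{1,\ldots,M\}$. Let $B$ be the power of two with
\[
M^{1/1000}\le B<2M^{1/1000}.
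\]
Unless stated otherwise, $M$ exceeds a sufficiently large constant, sample sets have at most $M$ members, and weights lie in $[1,B]$.

Let $\kappa=1+w/\log M$ in the word model and $\kappa=\log M$ in the comparison model. Sorting takes $O(M\kappa)$ time, by radix sort or merge sort. We also have a \emph{dictionary} with predecessor search in $O(\kappa)$ time and updates in $O(B\kappa)$ time. In the comparison model, it is a balanced tree. In the word model, it is a $B$-ary trie of depth $O(\kappa)$. Each trie node stores the largest key of its subtree and, for every digit, the largest such key with a smaller digit.

A cut is named by the key of the sample before it, or by $-\infty$. The parts of a partition into runs are stored under the names of their left cuts. A key is routed to the part with the largest name below it, so insertions keep these names valid.

\section{A Random Subsample Has Few Low Valleys}

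\subsection{Sparseness}
\begin{definition}
A sample set is \emph{sparse} if, for every run, every $t\in[0,1]$ and every integer $h\ge1$, at most $B^4h^2$ valleys of the run have $H_t$ within $h$ of its minimum over the run.
\end{definition}

Runs of a sparse set are sparse. To show that random subsets are sparse, we argue that a walk which comes close to a floor is about as likely to fall through it. Let $Q=[\frac14,1-\frac1{2B}]$.

\begin{lemma}\label{lem:shift}
Let $q\in Q$, $G=B^3h^2$ for an integer $h\ge1$, and $c\sim\mathrm{Bin}(G,q)$. For every integer $c_0$,
\[
\Pr(c\le c_0)\le2\Pr(c\le c_0-9h)+M^{-12}.
\]
\end{lemma}
\begin{proof}
Let $s=\sqrt G\ln M$. Hoeffding's inequality gives $\Pr(c<Gq-s)\le M^{-12}$. For $Gq-s-9h\le j\le G$, we have $j\ge G/8$, and
\begin{align*}
\frac{\Pr(c=j)}{\Pr(c=j-1)}&=1+\frac{(G+1)q-j}{j(1-q)}\\
&\le1+\frac{16B(s+9h+1)}{G}.
\end{align*}
A product of $9h$ such ratios is at most $\exp(O(\ln M/\sqrt B))\le2$. Hence $\Pr(c=j)\le2\Pr(c=j-9h)$ for $j\ge Gq-s$. Summing over $j\le c_0$ gives the claim.
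\end{proof}

\begin{theorem}\label{thm:sparse}
Let $S$ contain each member of a fixed set $U$ independently with probability $q\in Q$. Then $S$ is sparse with probability at least $1-M^{-4}$.
\end{theorem}
\begin{proof}
Reversing the order, exchanging the labels and replacing $t$ by $1-t$ preserves valleys and differences of $H_t$. So it suffices to treat $t\le1/2$ and $h\le M$.

Fix $h$, a multiple $t\le1/2$ of $1/(BM)$, and a member $a$ of $U$ with label $1$. For a member $j\ge a$ of $U$, let $X_j$ be the sum of $\beta_i(y_i-t)$ over $i\in S$ with $a\le i<j$. Divide $U$, from $a$ onward, into consecutive \emph{cells} with $G=B^3h^2$ ones each; the last may have fewer. A cell is \emph{low} if it has a member with $X_j\le2h$. The walk \emph{dies} in the first cell that has a member with $X_j<-2h$. Let $K$ count the low cells before that cell, or all low cells if the walk never dies. Put $\pi_r=\Pr(K\ge r)$.

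Consider cells $i$ and $i+1$. Generate the selected ones of cell $i$ as the first $c\sim\mathrm{Bin}(G,q)$ in an independent random ordering, and condition on everything except $c$. Each increment of $c$ raises every $X_j$ in cell $i+1$ by at least $1/2$. So this cell is low exactly when $c\le c_0$, for some $c_0\le G$. If $c\le c_0-9h$, it has a member with $X_j<-2h$.

For $r\ge2$, let $A_i$ be the event that the walk survives the cells before $i$ and that $r-2$ or $r-1$ of them are low. This event does not depend on $c$. If $K\ge r$ and the $r$th low cell is $i+1$, then $A_i$ holds. By Lemma~\ref{lem:shift},
\begin{align*}
\pi_r&\le\sum_i\Pr(A_i,\ \text{cell $i+1$ is low})\\
&\le2\sum_i\Pr(A_i,\ \text{death in cell $i$ or $i+1$})+M^{-11}.
\end{align*}
An outcome is counted at most twice in the last sum, and only if $r-2\le K\le r$. Thus
\[
\pi_{r+1}\le\pi_r\le4(\pi_{r-2}-\pi_{r+1})+M^{-11}.
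\]
So $\pi_{r+1}\le\frac45\pi_{r-2}+\frac15M^{-11}$, and
\[
\pi_B\le(4/5)^{\lfloor B/3\rfloor}+M^{-11}\le M^{-9}.
\]
There are $O(BM^3)$ choices of $(h,t,a)$, including the symmetric ones. With probability at least $1-M^{-4}$, all of them have $K<B$.

On this event, take any run of $S$, any $t\le1/2$, and the valleys within $h$ of the minimum. Let $a$ be the sample after the first of them. Round $t$ down to a multiple of $1/(BM)$, which changes differences of $H_t$ by at most $1$. The walk from $a$ is at least $-2h$ up to the last of these valleys, and at most $2h$ at each of them. So each of them is followed by a distinct one that lies in a low cell, no later than the cell of death. Their number is at most $G(K+1)\le B^4h^2$.
\end{proof}

\subsection{Number of Blocks}
\begin{lemma}\label{lem:blocks}
Let $K$ consecutive blocks of the fit of a sparse set have weights $w_i$ and means $t_1<\cdots<t_K$. If $\ell\ge1$ and
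\[
\sum_iw_i(t_K-t_i)\le\ell\quad\text{or}\quad\sum_iw_i(t_i-t_1)\le\ell,
\]
then $K=O(B^4\sqrt\ell\log M)$. In particular, the whole fit has $O(B^5\sqrt M)$ blocks.
\end{lemma}
\begin{proof}
By symmetry, assume the first inequality. Form $r=\lfloor K/(B^4+2)\rfloor$ batches of $B^4+2$ consecutive blocks. Let batch $j$ have weight $v_j$, let its means span an interval of length $d_j$, and let $g_j$ be $t_K$ minus its largest mean.

If $t$ is the smallest mean of the batch, then $H_t\ge0$ on the batch, and $H_t\le v_jd_j$ at its $B^4+1$ inner boundaries. These are valleys, so sparseness forces $v_jd_j>1$. Hence
\[
\sum_jg_j/d_j\le\sum_jv_jg_j\le\ell,
\]
and at most $\sqrt\ell$ batches have $g_j>d_j\sqrt\ell$. Every other batch $j\ge2$ satisfies
\[
g_{j-1}\ge g_j+d_j\ge(1+\ell^{-1/2})g_j .
\]
Since $1\ge g_1\ge\cdots\ge g_{r-1}\ge d_r>1/(BM)$, there are $O(\sqrt\ell\log M)$ such batches. For the last claim, take $\ell=BM$.
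\end{proof}

\section{Finding an Optimal Threshold for Any Class Weight}

We store a lower convex hull as its first point and a balanced tree of its edge vectors with subtree sums. For hulls with $r$ vertices, $O(\log r)$ time suffices to minimize $Y-tW$, or to merge two translated hulls that are separated by a vertical line \cite{ovl,tatti}. Copying the modified paths leaves the two inputs intact.

\subsection{Eager Approach: Insertion in $O(\log^2M)$}\label{sec:eager}
Keep a balanced binary tree over the samples, with the hull of its run at each node \cite{tatti}. For arbitrary positive weights, an insertion takes $O(\log^2M)$ time. A threshold or a fitted value is read from the root in $O(\log M)$ time. Since a node with $r$ samples costs $O(\log r)$, the tree is built from sorted data in $O(M)$ time. We use it only as a safeguard.

\subsection{Lazy Approach: Insertion in $O(\kappa)$}
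The \emph{lazy tree} is a B-tree whose leaves are \emph{buckets}. A bucket is a run of $B^2$ to $2B^2$ samples, kept as an unsorted list and found through a dictionary. Internal nodes have $B$ to $2B$ children, except that the root may have fewer. The depth is thus $d=O(1)$. Each node stores the name of its left cut and the exact total weight of each label below it.

Each node also has a \emph{summary}, which is a lower hull. For a bucket, it is the single point $(0,0)$. To \emph{refresh} an internal node, translate the summary of each child by the exact totals $(W,Y)$ of the preceding children, and merge the results. They are vertically separated, because the weight of a child has only grown since its summary was formed. A refresh takes $O(B\log M)$ time.

A sample is inserted as follows.
\begin{enumerate}
\item Append it to its bucket and update the totals on the path to the root.
\item Split an overfull bucket by linear time median selection, and split overfull ancestors in half.
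\item From the bottom up, refresh each newly formed internal node, and each one that has received $B^2$ samples since its last refresh.
\end{enumerate}

\begin{lemma}\label{lem:lazy}
Building and maintaining the lazy tree takes $O(M\kappa)$ time per phase. For every node and $t\in[0,1]$, the minimum of $Y-tW$ over its summary is within $\varepsilon=(d+2)B^3$ of the minimum of $H_t$ over its run.
\end{lemma}
\begin{proof}
Step 1 takes $O(\kappa)$ time. Including the initial construction, there are $O(M/B^2)$ node creations and refreshes, each costing $O(B^2+B\kappa)$.

The error at a bucket is at most its weight, $2B^3$. Just after a refresh, the error of a node is at most the largest error of its children. Each of the at most $B^2$ insertions before the next refresh changes the true minimum by at most $B$.
\end{proof}

\begin{lemma}\label{lem:query}
Given a key range and $t\in[0,1]$, the lazy tree can compute exactly the weight and mean of the run in this range, the minimum of $H_t$ over it, and the leftmost minimizer. If the current set is sparse, this \emph{query} takes $O(B^{12}\log M)$ time.
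\end{lemma}
\begin{proof}
Sort the two boundary buckets, and decompose the run into $O(B^2)$ single samples and $O(B)$ nodes. The totals give the weight, the mean, and $H_t$ at the ends of all these parts. The summaries then give an estimate of the minimum within each node, and an estimate $\mu$ of the overall minimum, all with error at most $\varepsilon$.

Process the nodes recursively. Discard a node whose estimate exceeds $\mu+2\varepsilon$, since it contains no minimizer. If a node has only one label, $H_t$ is monotone on it, so evaluate its two ends. \emph{Open} every other node: sort and scan it if it is a bucket, and otherwise process its children. This finds the leftmost minimizer, at a cost of $O(B^2\log M)$ per opened node.

An opened node has a cut within $4\varepsilon$ of the minimum. Lemma~\ref{lem:descent} leads from this cut to an end of the run, or to a valley within $4\varepsilon$ of the minimum. Sparseness allows $O(B^{10})$ such destinations. The move cannot cross a whole node that has both labels. So, on each level, a destination is reached from at most three opened nodes: the one containing it, and the nearest node with both labels on each side. Hence $O(B^{10})$ nodes are opened.
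\end{proof}

Queries also yield the fit of any run \cite{eisner}. Query the run with $t$ equal to its mean. If the minimum is $0$, the run is pooled. Otherwise, the leftmost minimizer is a hull vertex, and we recurse on its two sides. This uses $O(1)$ queries per resulting block.

\section{Optimally Efficient Certified Merger}

We now keep the blocks explicitly and consult the lazy tree only rarely. Let
\[
\Delta=B^{20},\qquad\theta=B^{-22}.
\]

\subsection{Certificates}
When a block is \emph{certified}, we fix its two \emph{flanks}: the shortest prefix and the shortest suffix that each hold at least a fraction $\theta$ of its weight. The remaining samples form the \emph{core}. The flanks stay fixed while samples are added between them.

\begin{definition}
Let a block with disjoint flanks have current weight $W$, and let $\lambda_k=W_k/W$. Put $\omega_k=\lambda_k$ for cuts strictly inside the left flank, $\omega_k=1-\lambda_k$ for cuts strictly inside the right flank, and $\omega_k=1$ for the cuts of the core, including its ends. The \emph{margin} of the block is $\sigma=\min_kh_k/\omega_k$ over these cuts.
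\end{definition}

\begin{lemma}\label{lem:margin}
Let a block have mean $t$, weight $W$ and margin $\sigma\ge0$. Insert a sample with label $y$ and weight $\beta$ between its flanks, and let $e=\beta(y-t)$ and $W'=W+\beta$. The new margin satisfies
\[
\sigma-|e|\le\sigma'\le(W'/W)\sigma+|e| .
\]
\end{lemma}
\begin{proof}
The new mean is $t+e/W'$. Wherever in the block the sample is inserted, the heights become
\begin{equation}\label{eq:height}
h_k'=\begin{cases}
h_k-eW_k/W',&\text{left of it},\\
h_k+e(W-W_k)/W',&\text{right of it}.
\end{cases}
\end{equation}
The cut that receives the sample gives one cut of each kind. So heights in the core change by at most $|e|$. Inside the flanks, $h'_k/\omega'_k=(W'/W)h_k/\omega_k\mp e$.
\end{proof}

Certification also sets a \emph{budget} $b$. It is the largest power of two in $[M^{-2},M^2]$ that is at most $\sigma$. If there is none, or if the flanks overlap, then $b=0$. Since $\sigma\le BM$, a block with disjoint flanks satisfies, at certification,
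\begin{equation}\label{eq:budget}
b\le\sigma<2b,\qquad\text{or}\qquad b=0\ \text{and}\ \sigma<M^{-2}.
\end{equation}
For $s>0$, we have $\sigma\ge s$ exactly when the following hold, with $H$ measured from the start of the block:
\begin{itemize}
\item $H_{t+s/W}\ge0$ on the left flank,
\item $H_t\ge s$ on the core,
\item $H_{t-s/W}\ge s$ on the right flank.
\end{itemize}
A slope outside $[0,1]$ makes its condition fail, and otherwise each condition is one query. The flanks are located by descending the lazy tree. So certification takes $O(B^{12}\log^2M)$ time on a sparse set.

\subsection{Sequential Update}
The blocks and their totals are kept in a linked list, a dictionary and a balanced tree. A phase runs as follows.
\begin{enumerate}
\item Sort the first $M/2$ samples, build the lazy tree, compute the fit in linear time, and certify its blocks.
\item Insert each new sample into the lazy tree, find its block $E$, and compute $e=\beta(y-t)$ with the current mean $t$ of $E$. \emph{Accept} the sample, by adding it to the totals of $E$, if all of these tests pass:
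\begin{itemize}
\item[(a)] its key is after the left flank and before the right flank;
\item[(b)] the new mean of $E$ is strictly between those of its existing neighbors;
\item[(c)] at most $\Delta$ samples, including this one, have reached $E$ since it was certified;
\item[(d)] their values $|e|$ sum to at most $b$.
\end{itemize}
\item Otherwise, \emph{repair} $E$. Compute the fit of $E$ together with the new sample by queries, and put its parts in place of $E$. Merge neighbors whose means do not increase, as in Lemma~\ref{lem:pav}. Certify the blocks that contain these parts.
\item If the time spent on certifications and repairs ever exceeds $M\kappa$, stop at once. Sort the samples, build the eager tree of Section~\ref{sec:eager}, and use it for the rest of the phase. Do the same if $M$ is below our constant or some weight lies outside $[1,B]$.
\end{enumerate}

By Lemma~\ref{lem:margin}, tests (a) and (d) keep the margin nonnegative, so $E$ stays pooled. Test (b) keeps the means increasing. By Lemma~\ref{lem:pav}, the stored blocks are therefore the exact fit, on every input.

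The fitted value at a score $x$ is found by one dictionary search for $(x,-\infty)$. The threshold for any $\alpha$ is found in the balanced tree in $O(\log M)$ time. For a fixed $\alpha$, we keep a pointer to it. The pointer moves by at most one block on acceptance, and it is recomputed after a repair.

\subsection{Working Example}
For illustration, take $\theta=1/6$ and a single block with unit weights and labels $1,1,0,1,0,0$. Its flanks are its first and last samples. The inner heights are $\frac12,1,\frac12,1,\frac12$, so $\sigma=b=\frac12$.

A zero of unit weight that arrives after the second sample has $e=-\frac12$. It is accepted without being ranked within the core, and the mean becomes $\frac37$. Next, let a one of weight $2$ arrive just after the last one. It has $e=\frac87$ and fails test (d). The repair splits the block into two, with means $\frac12$ and $\frac35$.

\subsection{Complexity Analysis}
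We first analyze a phase under random arrivals, with the time limit of Step 4 removed. Condition on the set $U$ of tagged samples that have arrived by the end of the phase, and let $m=|U|\in(M/2,M]$. Their order is uniformly random. We call the arrivals $M/2<n\le m-m/B$ the \emph{main rounds}. Let
\[
J=B^{44},\qquad L=B^{280}.
\]

For each label, divide the members of $U$ with that label into \emph{groups} of $L$ consecutive members. Fewer than $2L$ members are left over in total. The \emph{span} of a group is the key interval from its first member to its last.

Consider an arriving sample $p$ with label $y$ and group $\Gamma$. Let $S$ be the set of earlier arrivals, $R$ the run of $S$ in the span of $\Gamma$, and $S^-,S^+$ the parts of $S$ before and after the span. Let $u$ be the weight of $S\cap\Gamma$, and $u_0$ the weight of the other label in $R$.

For $v>0$, \emph{contract} $R$ into one sample of fractional label, which carries weight $v$ of label $y$ and weight $u_0$ of label $1-y$. Let $\Phi(v)$ be the set of samples in $S^-\cup S^+$ that share its block in the resulting fit. The function $\Phi$ depends only on $S\setminus\Gamma$.

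\begin{lemma}\label{lem:switch}
If $S^-$ and $S^+$ are sparse, then $\Phi$ changes at $O(B^4\sqrt\ell\log M)$ points of any interval $[v_1,v_2]\subset(0,\infty)$ of length $\ell\ge1$.
\end{lemma}
\begin{proof}
Write $w_E$ and $t_E$ for the weight and mean of a block $E$. With sums over the separate fits of $S^-$ and $S^+$, define
\begin{align*}
F(\tau)=u_0(1-y-\tau)&+\sum_{E\subseteq S^-}w_E(t_E-\tau)^+\\
&-\sum_{E\subseteq S^+}w_E(\tau-t_E)^+ .
\end{align*}
Every term is nonincreasing. So $F(\tau)+v(y-\tau)=0$ has a unique root $\tau(v)\in[0,1]$, which moves monotonically toward $y$ as $v$ grows.

Join the contracted sample with the blocks of $S^-$ that have $t_E\ge\tau(v)$ and the blocks of $S^+$ that have $t_E\le\tau(v)$. This run has mean $\tau(v)$. Its prefixes within $S^-$ have at least that mean, and its suffixes within $S^+$ have at most that mean, so it is pooled. By Lemma~\ref{lem:pav}, it forms the fit together with the remaining blocks. Hence each block enters or leaves $\Phi$ at most once, and only if its mean lies in the range $[\tau_1,\tau_2]$ of $\tau(v)$.

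Since $F(\tau(v))=v(\tau(v)-y)$, and $|\tau(v)-y|\le1$ is nonincreasing in $v$,
\[
F(\tau_1)-F(\tau_2)=v_2|\tau(v_2)-y|-v_1|\tau(v_1)-y|\le\ell .
\]
The blocks with means in $[\tau_1,\tau_2]$ therefore satisfy $\sum w_E(t_E-\tau_1)\le\ell$ in $S^-$, and $\sum w_E(\tau_2-t_E)\le\ell$ in $S^+$. Lemma~\ref{lem:blocks} bounds their number.
\end{proof}

The weight $u$ fluctuates over a range of length at least about $\sqrt{L/B}$, while $\Phi$ changes only about $L^{1/4}$ times there, up to a few factors of $B$. This is the source of stability.

\begin{definition}
A sample of $S$ is \emph{exposed} if it lies in a flank, or next to a valley of its block that has height at most $B^{22}$. The arriving sample $p$ is \emph{regular} if it has a group $\Gamma$ and
\begin{enumerate}
\item[(i)] $|S\cap\Gamma|\ge L/8$,
\item[(ii)] $R$ contains no exposed sample,
\item[(iii)] $\Phi$ is constant on $[u-J,u+J]$.
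\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The expected number of main rounds in which $S$ is sparse and $p$ is not regular is $O(M/B^{20})$.
\end{lemma}
\begin{proof}
The fewer than $2L$ samples without a group are within this bound.

\emph{Conditions (i) and (iii).} Generate the order from independent uniform arrival times in $[0,1]$. By Hoeffding's inequality, all main rounds have times in $Q$, except with probability $\exp(-\Omega(M/B^2))$. Fix $p$ and its time $q\in Q$. Then $S$ contains each other member of $U$ independently with probability $q$. So (i) fails with probability $e^{-\Omega(L)}$. By Theorem~\ref{thm:sparse}, $S^-$ and $S^+$ are sparse except with probability $M^{-4}$.

Condition on such a value of $S\setminus\Gamma$. This fixes $\Phi$ and does not affect the law of $u$. Let $\ell=B\sqrt L\ln M$. By Hoeffding's inequality, $[u-J,u+J]$ lies in the interval of length $\ell$ centered at $\mathbb Eu$, except with probability $e^{-\Omega(\ln^2M)}$. This interval is positive, as $\mathbb Eu\ge(L-1)/4$. By Lemma~\ref{lem:switch}, it has $O(B^{75})$ points where $\Phi$ changes.

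Generate $S\cap\Gamma$ as the first $c\sim\mathrm{Bin}(L-1,q)$ members in a random ordering of $\Gamma\setminus\{p\}$. Given the ordering, at most $2J+1$ values of $c$ put $u$ within $J$ of a given point, because weights are at least $1$. Each value has probability $O(\sqrt{B/L})$. So (iii) fails with probability
\[
O\big(B^{75}\cdot B^{44}\cdot B^{-139.5}\big)=O(B^{-20}).
\]
Summing over $p$ gives the required bound.

\emph{Condition (ii).} Condition on the history before a main round, with $S$ sparse. There are $O(B^5\sqrt M)$ blocks, each with at most $B^{48}$ valleys of height at most $B^{22}$. A flank of a block of weight $W$ has at most $\theta W+B$ samples. So the exposed samples are a union of $O(B^{53}\sqrt M)$ runs, of total length
\[
O(\theta BM+B^{53}\sqrt M)=O(M/B^{21}).
\]

Take one of these runs, of length $r$, and the groups that satisfy (i) and whose $R$ meets it. For at most four of them, $R$ contains an end sample of the run. For the others, $R$ lies inside the run, so there are at most $8r/L$ of them. Altogether, the groups that satisfy (i) and violate (ii) have
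\[
O(LB^{53}\sqrt M+M/B^{21})=O(M/B^{21})
\]
members, since $B^{354}=O(\sqrt M)$. The next sample is uniform among at least $m/B$ remaining ones. It belongs to such a group with probability $O(B^{-20})$.
\end{proof}

\begin{lemma}\label{lem:pass}
A regular sample passes tests (a) and (b). Just before its insertion, its block has at most twice the weight it had at certification, and has margin $\sigma\ge16\Delta|e|$.
\end{lemma}
\begin{proof}
By (i) and (ii), $R$ is nonempty and lies in the core of one block $E$. The span of $\Gamma$ then lies between the flanks, which gives (a). Contracting $R$ with $v=u$ keeps all blocks pooled and keeps their means, so it preserves the fit. By (iii), the partition is the same for $v=u+z$ whenever $|z|\le J$. Taking $z=\beta$ gives (b).

Let $E$ have weight $W$ and mean $t$. We have $W\ge L/8$, and at most $\Delta B$ of this weight was added after certification. So the weight has at most doubled, and every cut of the core has $\lambda_k,1-\lambda_k\ge\theta/2$.

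The contracted block is pooled for $z=\pm J$. Apply \eqref{eq:height} with $z(y-t)$ in place of $e$ and $W+z\in(0,2W]$ in place of $W'$, and choose the unfavorable sign. For cuts to the left of $R$ and to the right of $R$, respectively, we get
\[
h_k\ge\tfrac12\lambda_kJ|y-t|,\qquad h_k\ge\tfrac12(1-\lambda_k)J|y-t| .
\]
All these cuts, including the ends of $R$, therefore have
\[
h_k/\omega_k\ge\theta J|y-t|/4=B^{22}|y-t|/4 .
\]
The valleys inside $R$ have height above $B^{22}$ by (ii). Lemma~\ref{lem:descent}, applied to $R$, extends the bound to all cuts inside $R$. Since $|e|\le B|y-t|$, we obtain $\sigma\ge B^{21}|e|/4\ge16\Delta|e|$.
\end{proof}

\begin{lemma}\label{lem:repairs}
The number of repairs in the main rounds is at most $M/\Delta$ plus the number of irregular samples in these rounds.
\end{lemma}
\begin{proof}
Assign to each repair the samples that reached its block since certification, including the rejected one. These sets are disjoint. It suffices to show that such a set cannot consist of at most $\Delta$ samples that are all regular.

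Suppose it does. Let $e_i$ be the value of $e$ for the $i$th sample, and $\sigma_i$ the margin just before it. The accepted samples have $\sum|e_i|\le b\le\sigma_1$. Lemmas~\ref{lem:margin} and~\ref{lem:pass} give $\sigma_i\le2(\sigma_1+b)\le4\sigma_1$. Hence, over the whole set,
\[
\sum_i|e_i|\le\Delta\cdot\frac{4\sigma_1}{16\Delta}=\frac{\sigma_1}{4}.
\]
If $b>0$, this is below $b$ by \eqref{eq:budget}. If $b=0$, it is below $M^{-2}$. Then every $e_i$ is zero, because a nonzero $|y-t|$ is at least $1/(BM)$. In both cases, the last sample passes (d). It also passes (a), (b) and (c), which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cost}
While the current set is sparse, a repair takes $O(B^{19}\kappa)$ amortized time.
\end{lemma}
\begin{proof}
By \eqref{eq:height}, the enlarged run has all heights at least $-B$. The inner boundaries of its fit are valleys of height at most $0$, so there are at most $B^6$ of them. The repair thus creates $O(B^6)$ parts and makes $O(B^6)$ queries and certifications, in $O(B^{18}\log^2M)$ time. Adding or removing a stored block takes $O(B\kappa)$ time. Each merger removes a block, and we charge it to the creation of that block.
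\end{proof}

These lemmas give our main result.

\begin{theorem}\label{thm:main}
The algorithm holds the exact isotonic fit after every sample. Its total time for $N$ samples is as follows.
\begin{enumerate}
\item Under Assumption~\ref{ass:random}, the expected time is $O(N)$ in the word model and $O(N\log N)$ in the comparison model.
\item For any order and any positive weights, the time is $O(N\log^2N)$.
\end{enumerate}
These bounds include reporting, after every sample, the optimal threshold for a fixed class weight and the fitted value at one arbitrary score. The optimal threshold for any other class weight is available in $O(\log N)$ time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lazy} and Step 4, a phase always takes $O(M\kappa)$ time, plus $O(\log^2M)$ for each arrival served by the eager tree. The sum of $M\kappa$ over the phases is $O(N)$ in the word model and $O(N\log N)$ in the comparison model. This proves the second claim.

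For the first claim, the eager arrivals in phases with $M<\sqrt N$ cost $o(N)$ in total. In a later phase, all weights lie in $[1,B]$. We show that the expected number of its eager arrivals is $O(M/B)$, so that they cost $o(M)$. Only $O(M/B)$ of its arrivals are outside the main rounds. It thus suffices to show, when main rounds exist, that Step 4 is triggered by their end with probability $O(1/B)$.

For $M/2\le n\le m-m/B$, the first $n$ arrivals are distributed as an independent subsample of $U$ with $q=n/m\in Q$, conditioned on having size $n$. This size is the mode, so it has probability at least $1/(m+1)$. By Theorem~\ref{thm:sparse}, the event $\mathcal G$ that all these sets are sparse has probability $1-O(M^{-2})$.

Let $T$ be the time for certifications and repairs up to the end of the main rounds, with no time limit. On $\mathcal G$, the $O(B^5\sqrt M)$ initial blocks contribute $O(M\kappa/B)$. By Lemmas~\ref{lem:regular}, \ref{lem:repairs} and~\ref{lem:cost},
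\[
\mathbb E[T\mathbf 1_{\mathcal G}]=O\Big(\frac{M\kappa}{B}+\frac{M}{B^{20}}B^{19}\kappa\Big)=O\Big(\frac{M\kappa}{B}\Big).
\]
Markov's inequality gives $\Pr(T>M\kappa)=O(1/B)$, as required.
\end{proof}

If only the threshold for one class weight is wanted, Step 4 can use the merger tree of \cite{source}, which is also built from sorted data in linear time. The first claim is unchanged, and the second becomes $O(N\log N)$. So the total time is never asymptotically worse than the bound of \cite{source}.

\subsection{Optimality of the Complexity}\label{sec:lower}
The $O(N)$ bound is optimal because the input has to be read. The comparison bound is optimal even for a single threshold.

\begin{theorem}
In the comparison model, an algorithm that always reports an optimal threshold needs $\Omega(N\log N)$ expected comparisons on some dataset in random order, even with $\alpha=1$ and unit weights.
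\end{theorem}
\begin{proof}
Take $N=2r$ distinct scores whose labels, in sorted order, are $1,0,1,0,\ldots,1,0$. Pair each one with the next zero. Let the algorithm finish by comparing every score with its final threshold. These $N$ additional comparisons determine the minimum error, which is $r$.

Exchanging the scores within a pair lowers the minimum error to $r-1$ and affects no other comparison. So every pair must have been compared directly.

Fix the random choices of the algorithm and the sequence of arriving labels. The pairing of arrival indices is then uniform among $r!$ possibilities. There are at most $2^T$ executions with at most $T$ comparisons. Each is consistent with at most $2^T$ pairings, since the pairing is a subset of the compared pairs. So $T$ comparisons suffice with probability at most $4^T/r!$, which proves the claim.
\end{proof}

Random arrivals cannot be dropped either, by a standard reduction. Alstrup, Husfeldt and Rauhe \cite{ahr} consider marking and unmarking the nodes of a tree of size $n$, and asking whether a leaf has a marked ancestor. With $O(\log n)$-bit cells, this needs $\Omega(\log n/\log\log n)$ amortized probes per operation, even with randomization.

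To mark a node with leaves $i,\ldots,j$, insert two ones at score $i$ and two zeros at score $j+1$. To unmark it, insert the opposite labels. To query leaf $i$, insert a zero at $i$ and a one at $i+1$, and cancel them afterwards in the same way. During the query, $2H_{1/2}$ between these two scores is twice the number of marked ancestors minus one. It is nonnegative between all other scores and zero at the ends. So the optimal threshold answers the query, and the lower bound applies to adversarial streams.

\section{Conclusion}
Under random arrivals, the exact isotonic calibration of a binary classifier can be maintained in constant expected amortized time per sample, and with it the optimal decisions for all class weights. The reason is that a random subsample of any dataset has few low valleys, so its blocks rarely change and are cheap to certify. The result is asymptotic: we have not optimized the exponents, and the hidden constants are very large. It covers insertions only, and it does not improve the $O(\log^2N)$ bound for the entire mapping on adversarial streams.

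\end{document}
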